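# The Cost of a Short Aggregation Period in Asynchronous Federated Learning: A Three-Halves Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous federated learning (FL) with periodic aggregation, the server averages the models of the devices that have just finished training and returns the average to those devices only. A shorter period reduces idle time, but devices then finish together less often. We determine the worst-case cost of this effect for fixed training times. Let $m$ be the longest training time, measured in periods. For strongly convex losses, comparable training times and comparable weights, data heterogeneity causes an error of order $\alpha m^{3/2+o(1)}$ at learning rate $\alpha$, whatever the number of devices. The exponent $3/2$ is exact, although any two devices are averaged together within $m$ local steps. The upper bound combines a bound on the total movement of an averaging process with the large sieve. The lower bound uses training times that are nearby primes. Gradient noise, in contrast, has exponent $1/2$.

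***Index terms***: Federated learning, asynchronous training, periodic aggregation, client drift, large sieve

## I. Introduction

In federated learning, devices train a shared model on private data and a server combines the results [2]. Waiting for the slowest device is costly, so Hu, Chen and Larsson [1] proposed aggregating once every $\tilde T$ seconds. Their server averages the *models* of the ready devices with age-dependent weights and answers only those devices. Its own previous model is not a separate term of the average. Information therefore passes between devices only when they are ready in the same round, an event we call a *meeting*.

How far can the models drift apart as the period shrinks and meetings become rare? The asymptotic error bound in [1] does not depend on $\tilde T$ and does not vanish with the learning rate. Its authors note that they lack a relation between the error and $\tilde T$, and they select the period by simulation.

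Most analyses of asynchronous training concern a server that adds each update to its current model, in which case no meetings are needed. Fraboni et al. [3] treat periodic aggregation of that kind. In the fixed computation model [5], Mahran et al. [4] identify the objective of asynchronous SGD and correct it by rescaling the steps, assuming that the training times divide one another.

Xiang et al. [6] observed that answering only the active clients makes the server perform gossip averaging, and they analyzed this under random availability. For general gossip schedules, Koloskova et al. [7] bound the disagreement by the drift accumulated during one consensus time. Nedić et al. [8] bound that time by $O(N^2/\eta)$ connectivity windows, for $N$ agents and least positive weight $\eta$, and show that this is tight in their class. Here a window can last $m^2$ rounds, or about $m$ local steps. This approach thus gives a drift of order $N^2m$ steps at best, which reaches $m^3$.

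Our contributions are as follows.

- We prove that the worst-case drift with $N$ distinct training times is $m^{1+o(1)}\min\{N,\sqrt m\}$ steps. It grows linearly in $N$ and saturates at $m^{3/2+o(1)}$.
- We show that the saturation does not follow from the frequency of meetings alone. It comes from the arithmetic of fixed training times.
- We obtain a convergence bound with an explicit target, a linear speedup in $N$, and a second-order noise term that is tight up to a logarithm.

## II. System Model

Device $k$ has a data set $\mathcal S_k$ and a loss $F_k:\mathbb R^d\to\mathbb R$. The minimizer of $\sum_k|\mathcal S_k|F_k$ is denoted by $\theta^*$.

### A. Periodic Aggregation with Fixed Training Times

All devices start in round $0$ from a model $\theta_0$. Device $k$ needs time $T_k$ per update, that is, $\tau_k=\lceil T_k/\tilde T\rceil$ rounds. The age of its update is $a_k=\tau_k-1$, and the ready set in round $t$ is
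$$\mathcal K(t)=\{k:\tau_k\mid t\}.$$
As in the analysis of [1], an update is one stochastic gradient step. To isolate the effect of the period, we schedule all ready devices and omit compression.

Let $p_k\propto|\mathcal S_k|\,\omega(a_k)$ with $\sum_kp_k=1$, where $\omega>0$ is an age weighting. The choice in [1] is $\omega(a)=\gamma^a$. Write $\theta_k(t)$ for the global model held by device $k$ after round $t$. Every $j\in\mathcal K(t)$ receives
$$\theta_j(t)=\frac{\sum_{k\in\mathcal K(t)}p_k\big[\theta_k(t-1)-\alpha\nabla F_k(\theta_k(t-1))-\alpha\xi_k(t)\big]}{\sum_{k\in\mathcal K(t)}p_k},\tag{1}$$
where $\xi_k(t)$ is the gradient noise. The other devices keep their models.

Devices with equal $\tau_k$ always hold the same model. We merge each such group into one device by adding the weights and taking weighted averages of the losses and noises. From now on there are $N$ devices with *distinct* periods $\tau_k$.

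### B. Aggregation as a Projection

Let $|\cdot|$ be the Euclidean norm. For $x=(x_1,\dots,x_N)$, put
$$\langle x,y\rangle=\sum_kp_k\,x_k\cdot y_k,\qquad \|x\|^2=\langle x,x\rangle,\qquad \|x\|_1=\sum_kp_k|x_k|.$$
The *mean* of $x$ is $\sum_kp_kx_k$. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_k$ for the indicator of device $k$.

For $t\in\mathbb Z$, let $P_t$ replace the entries in $\mathcal K(t)$ by their weighted average, and let $I_t$ set all other entries to zero. A *trajectory* is a sequence $x(t)\in\mathbb R^N$, $t\ge t_0$, with $x(t)=P_tx(t-1)$ for $t>t_0$. We use three elementary facts.

1. $P_t$ is an orthogonal projection. It preserves the mean and does not increase the maximum norm.
2. $P_{-t}=P_t$. Hence the reversed sequence $x,\ P_tx,\ P_{t-1}P_tx,\dots$ is also a trajectory.
3. Devices $j$ and $k$ meet at the multiples of $\ell_{jk}=\operatorname{lcm}(\tau_j,\tau_k)\le\tau_j\tau_k$.

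### C. Motivation of the Analysis

Suppose that all periods are at most $m$. By Fact 3, each device meets every other within $m$ of its own steps. This resembles local SGD with $m$ local steps, whose drift is of order $\alpha m$. However, the meetings take place one after another, and an unfavorable order can preserve most of the disagreement. The question is how long fixed training times can sustain such an order.

## III. Convergence Analysis

**Definition 1** (*Asynchrony parameters*). Let $m\ge2$ be an integer with $\tau_k\le m$ for all $k$, such as $a_{\lim}=\lceil T_{\max}/\tilde T\rceil$ of [1]. Put $\chi=\lceil m/\tau_{\min}\rceil$ and $\rho=p_{\max}/p_{\min}$. Let $D$ be the largest number of divisors of a positive integer not exceeding $m^2$, so that $D=m^{o(1)}$ [11]. Define
$$B=\min\big\{m,\ \rho N,\ \sqrt{\rho Dm}\,\ln m\big\}.$$

**Definition 2** (*Target and heterogeneity*). Let $\theta^\circ$ minimize $\sum_k(p_k/\tau_k)F_k$. Put $g_k=\nabla F_k(\theta^\circ)$ and $\zeta=\|g\|$. The error after round $t$ is
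$$\mathcal E(t)=\sum_kp_k\,\mathbb E|\theta_k(t)-\theta^\circ|^2 .$$

**Assumption 1** (*Losses*). Each $F_k$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2** (*Noise*). Given the rounds before $t$, the vectors $\xi_k(t)$, $k\in\mathcal K(t)$, are independent, have mean zero, and satisfy $\mathbb E|\xi_k(t)|^2\le\sigma^2$.

Throughout, $C$ and $c$ denote positive absolute constants.

**Theorem 1.** *Under Assumptions 1 and 2, for $0<\alpha\le1/(2L)$ and all $t\ge0$,*
$$\mathcal E(t)\le2\Big(1-\frac{\alpha\mu}2\Big)^{\lfloor t/m\rfloor}|\theta_0-\theta^\circ|^2+\frac{C\chi\alpha\sigma^2p_{\max}}{\mu}+\frac{CL\alpha^2}{\mu}\Big[\chi^3\zeta^2m^2B^2+\chi^2\rho\,\sigma^2m\ln(\rho m)\Big].$$

*Proof.* See Section V-A. ∎

**Theorem 2.** *Let $m$ be sufficiently large and $80\le N\le\frac13\sqrt{m/\ln m}$. There are $N$ periods in $(m/2,m]$ and scalar losses $F_k(\theta)=\frac12(\theta-b_k)^2$, with $p_k=1/N$ and $\zeta>0$, for which the following holds. For $\sigma=0$, every $0<\alpha\le1/(4Nm)$ and every $\theta_0$,*
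$$\sqrt{\mathcal E(t)}\ge c\,\alpha\zeta Nm$$
*for infinitely many $t$. If $\theta_0=\theta^\circ$, this occurs at some $t\le Nm^2$. The conclusion remains true under every policy that schedules $\min\{R,|\mathcal K(t)|\}$ devices with $R\ge2$ and, as in [1], broadcasts to all ready devices.*

*Proof.* See Section V-F. ∎

**Remark 1** (*The three-halves law*). Let $\sigma=0$, and bound $\chi$, $\rho$ and $L/\mu$ by a fixed constant, at least $2$. Consider all systems with at most $N$ distinct periods, where $N\ge80$, and none exceeding $m$. The two theorems give
$$\sup\ \limsup_{\alpha\to0}\ \limsup_{t\to\infty}\frac{\sqrt{\mathcal E(t)}}{\alpha\zeta}=m^{1+o(1)}\min\{N,\sqrt m\}.$$
With no limit on $N$, the worst-case error therefore grows as $(T_{\max}/\tilde T)^{3/2+o(1)}$. Meanwhile, one contraction in Theorem 1 takes between $T_{\max}$ and $T_{\max}+\tilde T$ seconds when $m=a_{\lim}$. A very short period saves little time and can cost much accuracy.

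**Remark 2** (*Aggregation weights*). The weights of [1] target $\sum_k|\mathcal S_k|\gamma^{a_k}F_k/(a_k+1)$. The choice $\omega(a)=a+1$ gives $\theta^\circ=\theta^*$, so the asymptotic error relative to the true optimum vanishes with $\alpha$. This correction parallels those in [3], [4]. For bounded $\rho$ we have $p_{\max}=O(1/N)$, which is a linear speedup.

**Remark 3** (*Noise*). Let the periods be all primes in $(m/2,m]$. Each device makes at least $\lfloor m/4\rfloor$ steps before any meeting. Take losses $\frac12\theta^2$, independent noises of variance $\sigma^2$, and $\alpha=1/m$. These steps produce a variance of order $\alpha^2\sigma^2m$, which exceeds $\alpha\sigma^2/N$. The last term of Theorem 1 is thus tight in $m$ up to its logarithm.

**Remark 4** (*Scope*). The exponent is a worst case over training times. The upper bound does not cover partial scheduling or compression. For very unequal weights, which a fixed $\gamma\ne1$ can produce, it gives only $B\le m$. We do not know whether the factor $\sqrt\rho$ in $B$ is necessary.

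## IV. Conclusions

For comparable weights and training times, periodic model aggregation amplifies data heterogeneity in the worst case by the power $3/2$ of the ratio between training time and period. It amplifies gradient noise by the power $1/2$. Nearly equal training times can repeat an unfavorable meeting order about $\sqrt m$ times, and no fixed training times accumulate substantially more drift. Since the time saved by a shorter period is bounded, the analysis favors a period that is a constant fraction of the training time. This agrees with the empirical choice $\tilde T=T_{\max}/4$ in [1].

## V. Appendix

Bounds for scalar trajectories are applied coordinatewise to vector-valued ones. We often use the fact that $\|x\|^2=\frac12\sum_{j,k}p_jp_k(x_j-x_k)^2$ when $x$ has mean zero.

### A. Proof of Theorem 1

In the spirit of perturbed iterate analysis [12], we subtract a linear process that carries the disagreement. Let $\bar\xi(t)=\sum_{k\in\mathcal K(t)}p_k\xi_k(t)$. Starting from zero, define
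$$z^g(t)=P_t\big(z^g(t-1)-I_tg\big),\qquad z^\xi(t)=P_t\big(z^\xi(t-1)-I_t\xi(t)\big)+\bar\xi(t)\mathbf 1,$$
and put $z=z^g+z^\xi$. Two lemmas control these processes.

**Lemma 1.** *Let $G_t=\sum_{s=1}^tP_tP_{t-1}\cdots P_s$. If $v$ has mean zero, then $\|G_tv\|\le Cm^2B\|v\|$ for all $t\ge1$.*

*Proof.* See Section V-B. ∎

**Lemma 2.** *A trajectory with $x(t_0)=\mathbf 1_j/p_j$ satisfies*
$$\sum_{t\ge t_0}\|x(t)-\mathbf 1\|^2\le\frac{4m^2\ln(1/p_{\min})}{p_{\min}}.$$

*Proof.* See Section V-E. ∎

*Heterogeneity.* Put $v_k=-g_k/\tau_k$. This vector has mean zero by the definition of $\theta^\circ$. The process $y_k(t)=z_k^g(t)+(t\bmod\tau_k)v_k$ satisfies $y(0)=0$ and $y(t)=P_t(y(t-1)+v)$. Hence $y(t)=G_tv$ and
$$\|z^g(t)-G_tv\|\le\zeta.\tag{2}$$
Since $\|v\|\le\chi\zeta/m$, Lemma 1 gives $\|z^g(t)\|\le Z_g:=C\chi\zeta mB$.

*Noise.* Fix $j$ and $t$, and let $x^{(s)}=P_s\cdots P_t\mathbf 1_j/p_j$. Self-adjointness of the $P_s$ gives
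$$z_j^\xi(t)=-\sum_{s=1}^t\sum_{k\in\mathcal K(s)}p_k\big(x_k^{(s)}-1\big)\xi_k(s).$$
If $k\in\mathcal K(s)$, then $x_k^{(s')}=x_k^{(s)}$ for $s-\tau_k<s'\le s$. Assumption 2, Fact 2, Lemma 2 and $1/p_{\min}\le\rho N\le\rho m$ therefore yield
$$\mathbb E|z_j^\xi(t)|^2\le\frac{\sigma^2p_{\max}}{\tau_{\min}}\sum_{s=1}^t\|x^{(s)}-\mathbf 1\|^2\le Z_\xi^2:=4\chi\rho\sigma^2m\ln(\rho m).$$
Set $Z^2=Z_g^2+Z_\xi^2$. Since $z^g$ is deterministic and $z^\xi$ is centered, $\mathbb E\|z(t)\|^2\le Z^2$.

*The remainder.* Let $e_k(t)=\theta_k(t)-\theta^\circ-\alpha z_k(t)$ and $h_k(t)=\nabla F_k(\theta_k(t))-g_k$. By (1),
$$e(t)=P_t\big(e(t-1)-\alpha I_th(t-1)\big)-\alpha\bar\xi(t)\mathbf 1.$$
Omit the time index and put $q=h_k\cdot(\theta_k-\theta^\circ)$. Co-coercivity and strong convexity [13] give $q\ge|h_k|^2/L$ and $q\ge\mu|e_k+\alpha z_k|^2$. Also,
$$2\alpha^2h_k\cdot z_k\le\frac{\alpha|h_k|^2}{2L}+2L\alpha^3|z_k|^2,\qquad |e_k+\alpha z_k|^2\ge\tfrac12|e_k|^2-\alpha^2|z_k|^2 .$$
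Using $\alpha\le1/(2L)$, we obtain
$$\begin{aligned}|e_k-\alpha h_k|^2&=|e_k|^2-2\alpha q+2\alpha^2h_k\cdot z_k+\alpha^2|h_k|^2\\&\le|e_k|^2-\alpha q+2L\alpha^3|z_k|^2\\&\le(1-\alpha\mu/2)|e_k|^2+3L\alpha^3|z_k|^2.\end{aligned}$$
Let $V(s)=\mathbb E\|e(s)\|^2$. As $\bar\xi(s)$ is conditionally centered,
$$V(s)\le V(s-1)+\sum_{k\in\mathcal K(s)}p_k\Big[-\frac{\alpha\mu}2\mathbb E|e_k(s-1)|^2+3L\alpha^3\mathbb E|z_k(s-1)|^2+\alpha^2\sigma^2p_k\Big].\tag{3}$$

Sum (3) over $t<s\le t+m$, split into at most $\chi$ blocks of at most $\tau_{\min}$ rounds. In a block, each device is ready at most once, and $z_k^g$ is constant until then. The positive terms therefore total at most
$$U=\chi\big(3L\alpha^3Z^2+\alpha^2\sigma^2p_{\max}\big).$$

Each device $k$ has a first ready round $s$ in $(t,t+m]$. Before that round, $e_k$ changes only by the martingale differences $-\alpha\bar\xi$, so $\mathbb E|e_k(s-1)|^2\ge\mathbb E|e_k(t)|^2$. Thus
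$$V(t+m)\le(1-\alpha\mu/2)V(t)+U,$$
and $V(t+i)\le V(t)+U$ for $0\le i<m$. Iteration gives
$$V(t)\le(1-\alpha\mu/2)^{\lfloor t/m\rfloor}V(0)+\frac{3U}{\alpha\mu}.$$
The theorem follows from $\mathcal E(t)\le2V(t)+2\alpha^2Z^2$. ∎

### B. Proof of Lemma 1

We need two further lemmas.

**Lemma 3.** *Every trajectory satisfies (a), and every trajectory of mean zero also satisfies (b) and (c).*

*(a) $\sum_{t\ge t_0}\|x(t+n)-x(t)\|^2\le2n\|x(t_0)\|^2/p_{\min}$ for all $n\ge1$.*

*(b) $\|x(t_0+s)\|\le2(1-p_{\min})^{\lfloor s/m^2\rfloor}\|x(t_0)\|$ for all $s\ge0$.*

*(c) $\|x(t_0+m^3)\|\le e^{-1/4}\|x(t_0)\|$.*

*Proof.* See Section V-C. ∎

**Lemma 4.** *For a trajectory of mean zero and an interval $\mathcal I\subseteq(t_0,t_0+m^3]$,*
$$\Big\|\sum_{t\in\mathcal I}x(t)\Big\|^2\le C\rho D\,m^5(\ln m)^2\,\|x(t_0)\|^2.$$

*Proof.* See Section V-D. ∎

The vector $G_tv$ has mean zero, so it suffices to test it against unit vectors $x$ of mean zero. We have
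$$\langle G_tv,x\rangle=\Big\langle v,\sum_{s=1}^tP_s\cdots P_tx\Big\rangle.$$
By Fact 2, the sum is a partial sum of a trajectory that starts from $x$. By Lemma 3(b), its norm is at most $2m^2/p_{\min}\le2\rho Nm^2$.

Alternatively, split the sum into blocks of $m^3$ terms, numbered $i=0,1,\dots$. By Lemma 3(c), the vector preceding block $i$ has norm at most $e^{-i/4}$. The triangle inequality and Lemma 4 bound the norm of the block sum by
$$e^{-i/4}\min\big\{m^3,\ C\sqrt{\rho D}\,m^{5/2}\ln m\big\}.$$
Summing over $i$ gives the other two terms in $B$. ∎

### C. Proof of Lemma 3

Bounding the cumulative movement of an averaging system is the idea behind Chazelle's $s$-energy [9]. We obtain the bound needed here from the classical Gini mean difference
$$\Gamma(x)=\sum_{j,k}p_jp_k|x_j-x_k|\le2\|x\|_1 .$$

Suppose that $P_t$ averages a set $\mathcal K$ of at least two devices, with total weight $W\ge2p_{\min}$ and average $\bar x$. By convexity, the total of the terms of $\Gamma$ with exactly one index in $\mathcal K$ does not increase. The terms with both indices in $\mathcal K$ vanish. Hence
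$$\Gamma(x)-\Gamma(P_tx)\ge\sum_{j,k\in\mathcal K}p_jp_k|x_j-x_k|\ge W\sum_{j\in\mathcal K}p_j|x_j-\bar x|\ge2p_{\min}\|x-P_tx\|_1.\tag{4}$$
In all other rounds, $P_t$ is the identity.

We also use Schur's test: a linear map of norm at most $a$ on $L^1$ and at most $b$ on $L^\infty$ has norm at most $\sqrt{ab}$ on $L^2$.

*(a)* Summing (4) gives $\sum_t\|x(t+1)-x(t)\|_1\le\|x(t_0)\|_1/p_{\min}$. Consider the linear map
$$x(t_0)\mapsto\big(x_k(t+n)-x_k(t)\big)_{k,\ t\ge t_0},$$
where the index $(k,t)$ has weight $p_k$. Its $L^1$ norm is at most $n/p_{\min}$ and its $L^\infty$ norm is at most $2$. Schur's test proves (a).

*(b)* Every pair meets during $(t,t+m^2]$. Therefore, by (4),
$$\Gamma(x(t))\le2\sum_{t<s\le t+m^2}\|x(s)-x(s-1)\|_1\le\frac{\Gamma(x(t))-\Gamma(x(t+m^2))}{p_{\min}}.$$
Let $A=P_{t_0+s}\cdots P_{t_0+1}$, and let $J$ replace every entry by the mean. For every $x$, it follows that
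$$\|(A-J)x\|_1\le\Gamma(Ax)\le2(1-p_{\min})^{\lfloor s/m^2\rfloor}\|x\|_1 .$$
By Fact 2, the adjoint satisfies the same bound. So $A-J$ satisfies it on $L^\infty$, and hence on $L^2$.

*(c)* Let $q_j=\sum_{t<s\le t+m^2}(x_j(s)-x_j(s-1))^2$. Up to and including their first meeting after $t$, devices $j$ and $k$ are each ready at most $m$ times. Cauchy–Schwarz gives $(x_j(t)-x_k(t))^2\le2m(q_j+q_k)$. Since the $P_s$ are orthogonal projections,
$$\|x(t)\|^2\le2m\sum_jp_jq_j=2m\big(\|x(t)\|^2-\|x(t+m^2)\|^2\big).$$
Apply this $m$ times and use $(1-1/(2m))^m\le e^{-1/2}$. ∎

### D. Proof of Lemma 4

We use the large sieve inequality [10]. If the points $\phi_r$ are $\delta$-separated modulo $1$, and the sequence $(a_t)$ is supported on $M$ consecutive integers, then
$$\sum_r\Big|\sum_ta_te^{2\pi i\phi_rt}\Big|^2\le(M+\delta^{-1})\sum_t|a_t|^2.\tag{5}$$

Assume that $\|x(t_0)\|=1$. Let $X=\sum_{t\in\mathcal I}x(t)$ and $\hat x_j(\phi)=\sum_{t\in\mathcal I}x_j(t)e^{2\pi i\phi t}$. Write $[\phi]$ for the distance from $\phi$ to the nearest integer.

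*Step 1: meetings in the frequency domain.* Put
$$\Phi_{jk}=\{a/\ell_{jk}:0<a<\ell_{jk}\},\qquad Y_{jk}=\sum_{\phi\in\Phi_{jk}}\hat x_j(\phi).$$
Orthogonality of characters gives
$$X_j+Y_{jk}=\ell_{jk}\sum_{t\in\mathcal I,\ \ell_{jk}\mid t}x_j(t).$$
The right side is symmetric in $j$ and $k$, because $x_j(t)=x_k(t)$ at a meeting. Thus $X_j-X_k=Y_{kj}-Y_{jk}$. As $X$ has mean zero,
$$\|X\|^2\le2p_{\max}\sum_jp_j\sum_k|Y_{jk}|^2.\tag{6}$$

*Step 2: different partners use different frequencies.* Let $r(\phi)$ be the reduced denominator of $\phi$. Since $\ell_{jk}\le m^2$,
$$\sum_{\phi\in\Phi_{jk}}\frac1{r(\phi)[\phi]}\le\sum_{r\mid\ell_{jk}}\ \sum_{a=1}^{r-1}\frac1{\min\{a,r-a\}}\le CD\ln m.$$
By Cauchy–Schwarz,
$$|Y_{jk}|^2\le CD\ln m\sum_{\phi\in\Phi_{jk}}r(\phi)\,[\phi]\,|\hat x_j(\phi)|^2.$$
If $r\mid\ell_{jk}$, then $r/\gcd(r,\tau_j)$ divides $\tau_k$. The periods are distinct and at most $m$, so this holds for at most $m\gcd(r,\tau_j)/r\le m^2/r$ values of $k$. With $\Phi_j=\bigcup_k\Phi_{jk}$, we conclude that
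$$\sum_k|Y_{jk}|^2\le CDm^2\ln m\sum_{\phi\in\Phi_j}[\phi]\,|\hat x_j(\phi)|^2.\tag{7}$$

*Step 3: the sieve.* A point of $\Phi_{jk}$ and a point of $\Phi_{jl}$ differ by a multiple of $1/(\tau_j\tau_k\tau_l)$. Hence $\Phi_j$ is $m^{-3}$-separated modulo $1$.

Each $\phi\in\Phi_j$ has $m^{-2}\le[\phi]\le\frac12$. So there is $n\in\{1,2,4,\dots\}$ with $n\le m^2/2$ and $\frac14<n[\phi]\le\frac12$. For this $n$ we have $|e^{-2\pi in\phi}-1|^2\ge2$, and therefore
$$[\phi]\le\frac{|e^{-2\pi in\phi}-1|^2}{4n}.$$

Let $\tilde x$ equal $x$ on $\mathcal I$ and zero elsewhere. Then $(e^{-2\pi in\phi}-1)\hat x_j(\phi)$ is the transform of $\tilde x_j(t+n)-\tilde x_j(t)$, which is supported on at most $2m^3$ consecutive integers. Applying (5) for each $j$ and $n$ gives
$$\sum_jp_j\sum_{\phi\in\Phi_j}[\phi]\,|\hat x_j(\phi)|^2\le\sum_n\frac{3m^3}{4n}\sum_t\|\tilde x(t+n)-\tilde x(t)\|^2.$$
At most $2n$ values of $t$ have exactly one of $t$ and $t+n$ in $\mathcal I$, and each contributes at most $1$. By Lemma 3(a), the other values contribute at most $2n/p_{\min}$ in total. There are at most $2\log_2m$ values of $n$, so the right side is at most $6m^3\log_2m/p_{\min}$. Substitution into (7) and (6) proves the lemma. ∎

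### E. Proof of Lemma 2

The trajectory is nonnegative and has mean $1$. Since every pair meets during $(t,t+m^2]$,
$$\|x(t)-\mathbf 1\|^2\le\frac12\sum_{k,l}p_kp_l\big|x_k(t)^2-x_l(t)^2\big|\le\sum_{t<s\le t+m^2}\big\|x(s)^2-x(s-1)^2\big\|_1,\tag{8}$$
where squares are taken entrywise. Define
$$\Psi(x)=4\sum_kp_kx_k\ln x_k-\sum_{k,l}p_kp_l\min\{x_k,x_l\}^2.$$
Initially, $\Psi=4\ln(1/p_j)-1$. At all times $\Psi\ge-1$, by Jensen's inequality and $\min\{x_k,x_l\}^2\le x_kx_l$. The lemma therefore follows by summing (8) over $t$, once we prove
$$\Psi(x)-\Psi(P_tx)\ge p_{\min}\big\|x^2-(P_tx)^2\big\|_1.\tag{9}$$

Let $\mathcal K$, $W$ and $\bar x$ be as in (4). We may assume that $\bar x>0$. For $k\in\mathcal K$ and $u\ge0$, interpolate by $x_k(u)=\bar x+e^{-u}(x_k-\bar x)$, keeping the other entries fixed. The order of the entries, including ties, changes at only finitely many $u$. At all other $u>0$,
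$$-\frac{d\Psi}{du}=\sum_{k\in\mathcal K}p_k\psi(x_k)(x_k-\bar x),\qquad \psi(y)=4\ln y+4-2y\big(Q_>(y)+Q_\ge(y)\big).$$
Here $Q_>(y)$ and $Q_\ge(y)$ are the total weights of the entries that are greater than $y$ and at least $y$, respectively.

Between the values of the entries, $\psi'(y)=4/y-4Q_>(y)\ge0$ by Markov's inequality. At a value $y$ of total weight $q$, the number $\psi(y)$ lies $2qy$ above its left limit and $2qy$ below its right limit. Thus $x_k>x_l>0$ implies $\psi(x_k)-\psi(x_l)\ge2p_{\min}(x_k+x_l)$. It follows that
$$\begin{aligned}-\frac{d\Psi}{du}&=\frac1{2W}\sum_{k,l\in\mathcal K}p_kp_l\big(\psi(x_k)-\psi(x_l)\big)(x_k-x_l)\\&\ge\frac{2p_{\min}}W\sum_{k,l\in\mathcal K}p_kp_l\,x_k|x_k-x_l|\\&\ge2p_{\min}\sum_{k\in\mathcal K}p_kx_k|x_k-\bar x|=p_{\min}\sum_{k\in\mathcal K}p_k\Big|\frac{d(x_k^2)}{du}\Big|.\end{aligned}$$
Integration over $u\in(0,\infty)$ gives (9). ∎

### F. Proof of Theorem 2

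A *sweep* is a sequence of equal-weight pairwise averagings in which every pair meets once and each device meets its partners in increasing order of index. A sweep leaves one pattern of disagreement almost unchanged.

**Lemma 5.** *Let $\lambda=\cos(2\pi/N)$ and $f_k=\lambda^k\cos(2\pi k/N)$. Every sweep maps $f$ to $\lambda^Nf$.*

*Proof.* See Section V-G. ∎

Sweeps preserve the mean and $\lambda^N\ne1$, so $f$ has mean zero. Put $H=\lfloor N/40\rfloor\ge N/80$. From $\lambda\ge1-20/N^2$ we obtain $\lambda^{NH}\ge\frac12$ and $\lambda^N\ge\frac34$. Consequently $\|f\|\ge\lambda^N/\sqrt2\ge\frac12$.

*The periods.* By the prime number theorem [11], $(m/2,m]$ contains at least $m/(3\ln m)$ primes for large $m$. It can be covered by at most $m/(3N\ln m)$ intervals of length $3N\ln m$. One of them contains $N$ primes $\tau_1<\dots<\tau_N$, which we take as periods. The bound on $N$ gives
$$H(\tau_N^2-\tau_1^2)\le\tfrac3{20}mN^2\ln m\le\tau_1^2/8.\tag{10}$$

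Let $t^*=H\tau_N^2\le Nm^2$. For large $m$ we have $t^*<\tau_1^3$, so at most two devices are ready in each of the rounds $1,\dots,t^*$. The $n$-th meeting of $j$ and $k$ occurs in round $n\tau_j\tau_k$, which lies in $\mathcal J_n=(n\tau_1^2,n\tau_N^2]$.

By (10), the intervals $\mathcal J_1,\dots,\mathcal J_{H+1}$ are disjoint, and the first $H$ contain at most $t^*/8$ rounds in total. Since $n\tau_j\tau_k$ increases with each index, the meetings in $\mathcal J_n$ form a sweep for each $n\le H$.

If $s\le t^*$ lies outside these intervals, then $P_{t^*}\cdots P_s$ consists of at most $H$ complete sweeps. Hence $\langle P_{t^*}\cdots P_sf,f\rangle\ge\frac12\|f\|^2$. For the other $s$, this inner product is at least $-\|f\|^2$. Therefore
$$\|G_{t^*}f\|\ge\Big(\frac7{16}-\frac18\Big)t^*\|f\|=\frac5{16}t^*\|f\|.\tag{11}$$

*The losses.* Take $b_k=\tau_kf_k/m$, so that $|b_k|\le1$. Then $\theta^\circ=0$, $g=-b$, $0<\zeta\le1$ and $v=f/m$. Put $n^*=t^*/\tau_1$, which satisfies $Nm/160\le n^*\le Nm/20$. By (2) and (11),
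$$\|z^g(t^*)\|\ge\tfrac5{64}n^*-1\ge n^*/16.$$

Let $u=\alpha n^*\le1/80$. A model formed in round $t$ is an average of terms $(1-\alpha)\theta+\alpha b_k$, where each $\theta$ was formed at least $\tau_1$ rounds earlier. Induction gives $|\theta_k(t)|\le|\theta_0|+\alpha t/\tau_1$. The difference $\theta_k-\theta_0-\alpha z_k^g$ starts at zero and obeys the same averaging, with an increment $-\alpha\theta$ at each step. A second induction gives
$$|\theta_k(t^*)-\theta_0-\alpha z_k^g(t^*)|\le u(|\theta_0|+u).$$
If $|\theta_0|\le u/64$, it follows that
$$\|\theta(t^*)\|\ge\frac u{16}-\frac u{64}-\frac{65}{64}u^2\ge\frac u{64}.$$
Otherwise $\|\theta(0)\|>u/64$. Since $u\ge\alpha\zeta Nm/160$, the claimed bound holds in round $0$ or $t^*$. It holds in round $t^*$ when $\theta_0=\theta^\circ$.

At each multiple $iM$ of $M=\prod_k\tau_k$, all devices receive the same model and the ready sets start to repeat. The argument applies again and gives $\mathcal E(iM)+\mathcal E(iM+t^*)\ge(u/64)^2$ for every $i$. Finally, a limit $R\ge2$ has no effect in the rounds $iM+1,\dots,iM+t^*$, so the proof holds for every such scheduling policy. ∎

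**Remark 5** (*Frequent meetings are not enough*). Drop the divisibility structure and take $N=\lfloor m/2\rfloor$. Perform one sweep, in $N(N-1)/2$ consecutive rounds, once every $m^2$ rounds. Every pair still meets every $m^2$ rounds. However, the computation in (11) with $t^*=Hm^2$ gives $\|G_{t^*}f\|\ge cm^3\|f\|$. The bound $m^{5/2+o(1)}$ of Lemma 1 thus cannot be derived from the frequency of meetings alone.

### G. Proof of Lemma 5

Put $\beta=2\pi/N$ and $w(j,k)=\lambda^{j+k}\cos(\beta(k-j))$ for $0\le j\le k\le N$. Since $\lambda=\cos\beta$,
$$w(0,k)=f_k,\qquad w(j-1,j)=w(j,j),\qquad w(j,k)=\tfrac12\big[w(j-1,k)+w(j,k-1)\big],$$
where the last identity holds for $1\le j<k$.

We show by induction over the meetings that devices $j<k$ leave their meeting with the value $w(j,k)$. Device $k$ arrives with $w(j-1,k)$. Device $j$ arrives with $w(j,k-1)$; when $k=j+1$, this uses the second identity. The third identity completes the induction.

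At the end of the sweep, each device $j$ holds $w(j,N)$, where the case $j=N$ again uses the second identity. Finally,
$$w(j,N)=\lambda^{N+j}\cos(2\pi-\beta j)=\lambda^Nf_j.\qquad∎$$
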